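# Multi-Row Cuts Hidden in One Row With a Bounded Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wedge inequalities of Cornuéjols, Kis and Molinaro are extreme cuts for a tableau row whose basic variable has an upper bound. They depend on a scalar α, and we show that α can be a vector. For every k, each Lipschitz minimal function of the k-row group problem yields a minimal cut for the single bounded row, and one is extreme if and only if the other is. Minimal liftings of cuts from maximal lattice-free sets yield liftings of the Gomory function. Conversely, under a density condition on its small coefficients, a minimal lifting of the Gomory function comes from an almost everywhere continuous minimal function on a compact connected group.

Keywords: Gomory function, wedge inequality, lifting, multi-row cut, extreme function, almost periodic function

## 1 Introduction

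When the basic variable of a tableau row is a free integer, the Gomory function has only one minimal lifting. Cornuéjols, Kis and Molinaro [8] showed that an upper bound creates a continuum of extreme liftings, which joins the Gomory mixed integer cut to the lopsided cut of Balas and Qualizza [3]. Up to a linear term, their function with parameter α > 0 is a one-row group function, read along a circle at speed α. We ask whether the bound also gives a single row access to the group problems with several rows.

It does. We read a Lipschitz minimal k-row function along a dense line of the torus, after moving its right-hand side, and prove that extremality is preserved in both directions (Theorem 1). For lifted intersection cuts, the line can be chosen so that the result is a lifting of the Gomory function (Proposition 3). In particular, for every k ≥ 2 we obtain explicit extreme liftings with k+1 slopes that are not quasiperiodic. We then prove a converse for liftings whose small coefficients have positive density, where the density also bounds the number of rows (Theorem 2). This singles out the wedge inequalities among all minimal liftings (Corollary 2). All our results concern the infinite relaxation, and we make no computational claims.

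The closest earlier work is the following. Yıldız and Cornuéjols [15] extended the characterization of minimality and the 2-slope theorem of Gomory and Johnson to nonnegative basic variables. Adding a linear term to a one-row group function is the tilting of Aráoz et al. [1]. Köppe and Wang [12] use it to build dual-feasible functions, and prove extremality in a two-slope case. Dey and Richard [9] obtain extreme one-row functions by restricting special multi-row functions to rational lines. Theorem 1 allows any number of rows and slopes, and does not assume piecewise linearity. It relies on irrational lines, which are unavailable without the bound because minimal functions are then periodic.

## 2 Setup

Fix $f\in(0,1)$ and put $b=1-f$. As in [8], let IP be the set of solutions of

$$x=f+\sum_{r\in\mathbb R} rs_r+\sum_{r\in\mathbb R} ry_r,\qquad x\in\mathbb Z,\quad x\le 1,\quad s_r\ge 0,\quad y_r\in\mathbb Z_+,$$

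with $(s,y)$ of finite support. Let B(f) be its subset with $x\in\{0,1\}$. A pair $(\psi,\pi)$ of real functions is *valid* for one of these sets if $\sum\psi(r)s_r+\sum\pi(r)y_r\ge1$ holds on it. A valid pair is *minimal* if no other valid pair lies below it, and *extreme* if it is not the midpoint of two distinct valid pairs. The Gomory function is $\psi_{GMI}(r)=\max\{r/b,-r/f\}$. A *lifting* is a function $\pi$ such that $(\psi_{GMI},\pi)$ is valid for IP, and it is minimal if no other lifting lies below it.

We also need the group problem. Let $G$ be an abelian group and let $\gamma\in G\setminus\{0\}$. A function $\Pi:G\to\mathbb R_+$ is *valid* for $(G,\gamma)$ if $\sum_j\Pi(g_j)\ge1$ whenever $g_1+\dots+g_n=\gamma$. Every valid function lies above a minimal one. By the theorem of Gomory and Johnson [11] (see [5] for general groups), the minimal ones are exactly the subadditive functions $\Pi\ge0$ with $\Pi(0)=0$ that are *symmetric*:

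$$\Pi(g)+\Pi(\gamma-g)=1\quad\text{for all }g\in G.$$

They form a convex set $M(G,\gamma)$, whose extreme points are the *extreme* functions. The *k-row problem* is the case $G=\mathbb T^k=\mathbb R^k/\mathbb Z^k$. We identify functions on $\mathbb T^k$ with periodic functions on $\mathbb R^k$.

Write $\Delta F(g,h)=F(g)+F(h)-F(g+h)$. We use two standard facts about a subadditive function $F$. First,

$$|F(g)-F(h)|\le\max\{F(g-h),F(h-g)\}.\tag{1}$$

Second, suppose that $F$ is Lipschitz on $\mathbb R^k$ and $F(0)=0$. Then $F(th)/t$ tends to its supremum over $t>0$ as $t\to0^+$, and to its infimum as $t\to\infty$. We denote the supremum by $F'(h)$. The function $F'$ is sublinear and $F\le F'$.

A *profile* is a Lipschitz function $p\in M(\mathbb R,b)$. With $\eta=p(1)\in[0,1]$, it defines the pair

$$\pi_p(r)=\frac{p(r)-\eta r}{1-\eta b},\qquad \psi_p=\pi_p'.\tag{2}$$

Given the row equation, the corresponding cut reads $\sum p'(r)s_r+\sum p(r)y_r+\eta(1-x)\ge1$. Thus $p$ lists the coefficients of the cut when the slack of the bound is written explicitly. For example, the lopsided cut has profile $\min\{1,\max\{0,r/b\}\}$.

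**Proposition 1.**

1. *The map $p\mapsto\pi_p$ is a bijection from the profiles onto the Lipschitz subadditive functions $\pi$ with $\pi(0)=\pi(1)=0$ and $\pi(r)+\pi(b-r)=1$ for all $r$.*
2. *The pair $(\psi_p,\pi_p)$ is valid for IP.*
3. *We have $\psi_p=\psi_{GMI}$ if and only if $p$ is linear on $[-f,0]$ and on $[0,b]$.*

*Proof.* The function $\pi_p$ clearly has the properties in part 1. Conversely, let $\pi$ have them, and set

$$c=\lim_{r\to+\infty}\frac{\pi(r)}r\le\pi(1)\le0,\qquad p(r)=\frac{\pi(r)-cr}{1-cb}.\tag{3}$$

For $t>0$ we have $\pi(t)\ge ct$. Letting $n\to\infty$ in $0\le\pi(nt)+n\pi(-t)$ gives $\pi(-t)\ge-ct$. Hence $p\ge0$, and $p$ is a profile. Substitution shows that (2) and (3) are inverse to each other.

For part 2, let $F$ be any subadditive function with $F(b)\ge1$ and $F(1)\le0$, and let $\psi\ge F$ be positively homogeneous. On IP the slack $1-x$ is a nonnegative integer, so

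$$1\le F(b)\le F(x-f)+(1-x)F(1)\le\sum\psi(r)s_r+\sum F(r)y_r.\tag{4}$$

For part 3, note that $\pi_p(b)=\pi_p(-f)=1$. If $p$ is linear on $[0,b]$, then so is $\pi_p$, and $\psi_p(1)=1/b$. If $\psi_p(1)=1/b$, then for $t\in[0,b]$ the inequalities $1\le\pi_p(t)+\pi_p(b-t)\le t/b+(b-t)/b$ force $\pi_p(t)=t/b$. The same argument applies to $[-f,0]$. □

No minimal lifting is lost by working with profiles.

**Proposition 2.** *Every minimal lifting equals $\pi_p$ for a profile $p$ with $\psi_p=\psi_{GMI}$.*

*Proof.* Let $\pi$ be a minimal lifting. Let $F(r)$ be the infimum of $\sum\psi_{GMI}(q)s_q+\sum\pi(q)y_q$ over all finite representations $r=\sum qs_q+\sum qy_q+m$ with $s_q\ge0$ and $y_q,m\in\mathbb Z_+$. Validity at $x=1-m$ gives $F(b)\ge1$ and $F(r)\ge1-\pi(b-r)>-\infty$. Moreover $F$ is subadditive, $F(1)\le0$ and $F\le\min\{\pi,\psi_{GMI}\}$. By (4), $F$ is a lifting, so $F=\pi$. Hence $\pi(0)=0$, $\pi(b)=1$, and $\pi$ is Lipschitz by (1).

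As above, (3) defines a nonnegative subadditive function $p$ with $p(b)=1$. It is valid for $(\mathbb R,b)$, so $p\ge p_1$ for some $p_1\in M(\mathbb R,b)$. The function $(1-cb)p_1(r)+cr$ lies below $\pi$ and is a lifting by (4). Therefore it equals $\pi$, and $\pi$ is symmetric. This gives $\pi(1)=1-\pi(-f)\ge0$, so $\pi(1)=0$ and $\pi=\pi_p$. Finally, $\pi\le\psi_{GMI}$ with equality at $b$ and $-f$, so $\psi_p=\psi_{GMI}$. □

## 3 Cuts from dense lines

Let $\Pi\in M(\mathbb T^k,\beta)$ be Lipschitz, where $\beta\in\mathbb R^k\setminus\mathbb Z^k$, and let $\Psi=\Pi'$. We would like to restrict $\Pi$ to the line through $0$ and $\beta$. This line need not be dense in $\mathbb T^k$, so we first move the right-hand side.

Take $\gamma\in\mathbb R^k$ such that $u=\beta-\gamma$ satisfies $\Psi(u)<1$. For each $g\in\mathbb R^k$, the difference quotients of

$$\lambda\mapsto\lambda-\Pi(g+\lambda u)\tag{5}$$

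lie between $1-\Psi(u)>0$ and $1+\Psi(-u)$. So (5) has a unique zero, which we call $\Pi_\gamma(g)$. This operation is modeled on moving the fractional point inside a lattice-free set, as in [2].

**Lemma 1.** *The function $\Pi_\gamma$ is Lipschitz and belongs to $M(\mathbb T^k,\gamma)$. The map $S(h)=h-\Pi(h)u$ is a bi-Lipschitz bijection of $\mathbb R^k$ with $\Pi_\gamma\circ S=\Pi$. If $g_i=S(h_i)$ for $i=1,2$ and $\delta=\Delta\Pi_\gamma(g_1,g_2)$, then*

$$(1-\Psi(u))\,\delta\le\Delta\Pi(h_1,h_2)\le(1+\Psi(-u))\,\delta,\qquad S^{-1}(g_1+g_2)=h_1+h_2-\delta u.\tag{6}$$

*Proof.* The function (5) is periodic and Lipschitz in $g$. By the lower bound on its difference quotients, so is its zero. Clearly $\Pi_\gamma\ge0$ and $\Pi_\gamma(0)=0$. We have $S(h)=g$ exactly when $h=g+\lambda u$ with $\lambda=\Pi(h)$. Hence $S^{-1}(g)=g+\Pi_\gamma(g)u$ and $\Pi_\gamma\circ S=\Pi$. The symmetry of $\Pi$ gives $S(\beta-h)=\gamma-S(h)$, so $\Pi_\gamma$ is symmetric with respect to $\gamma$.

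Now let $g=g_1+g_2$ and $\lambda=\Pi(h_1)+\Pi(h_2)$. Then $g+\lambda u=h_1+h_2$. So (5) takes the value $\Delta\Pi(h_1,h_2)\ge0$ at $\lambda$, and it vanishes at $\lambda-\delta$. This proves that $\delta\ge0$, which is subadditivity, and it proves (6). □

Call $\gamma$ *admissible* if $\Psi(\beta-\gamma)<1$ and the coordinates of $\gamma$ are linearly independent over $\mathbb Q$. Admissible vectors are dense in the nonempty open set $\{\gamma:\Psi(\beta-\gamma)<1\}$. For each of them, the line $\mathbb R\gamma$ is dense in $\mathbb T^k$ by Kronecker's theorem, and Lemma 1 shows that

$$p(r)=\Pi_\gamma(r\gamma/b)\tag{7}$$

is a profile. The pairs $(\psi_p,\pi_p)$ obtained from (7) are the cuts that we study.

### 3.1 Keeping the Gomory function

Let $K$ be a maximal convex set that has $0$ in its interior and no point of $\beta+\mathbb Z^k$ in its interior. Then $K$ is a polyhedron with facets $a_i\cdot h\le1$, the relative interior of the $i$th facet contains a point $\beta^i\in\beta+\mathbb Z^k$, and the gauge of $K$ is $\Psi_K(h)=\max_ia_i\cdot h$ (see [4, Section 4.1]). We call $\Pi\in M(\mathbb T^k,\beta)$ a *lifted intersection cut* if $\Pi\le\Psi_K$ for such a set $K$. These are the minimal liftings of $\Psi_K$ in the k-row model. They are Lipschitz by (1).

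**Proposition 3.** *Let $\Pi$ be a lifted intersection cut, and represent its right-hand side by $\beta=\beta^1$. Then there is an admissible $\gamma$ for which the profile (7) satisfies $\psi_p=\psi_{GMI}$.*

*Proof.* For small $h$ and every $i$,

$$\Pi(h)=1-\Pi(\beta^i-h)\ge1-\Psi_K(\beta^i-h)=a_i\cdot h.$$

So $\Pi=\Psi_K$ on an open ball $V$ centered at $0$. Hence $\Psi=\Psi_K$ and $\Psi(\beta)=1$. From $\Pi\le\Psi$ and symmetry we get $\Pi(t\beta)=t$ for $t\in[0,1]$. Since $t\gamma+tu=t\beta$, this gives $p(tb)=t$ for every admissible $\gamma$.

It remains to make $p$ linear on $[-f,0]$. As with (5), the equation $\lambda=\Psi(-f\gamma/b+\lambda u)$ has a unique solution $\lambda_0\ge0$, which depends continuously on $\gamma$ as long as $\Psi(u)<1$. Put $w=-f\gamma/b+\lambda_0u$. If $w\in V$, then $\Pi(tw)=t\lambda_0$ for $t\in[0,1]$, which says that $p(-tf)=t\lambda_0$.

Consider first $\gamma=\tau\beta$ with $0<\tau<1$, so that $\Psi(u)=1-\tau$. Then $w=\sigma\beta$ with $\sigma=-f\tau/b+(1-\tau)\lambda_0$. If $\sigma$ were positive, we would have $\lambda_0=\Psi(w)=\sigma$ and hence $\sigma=-f/b$, a contradiction. So $-f\tau/b\le\sigma\le0$, and $w\in V$ for small $\tau$. By continuity, $w\in V$ for every admissible $\gamma$ close enough to $\tau\beta$. Now apply Proposition 1. □

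### 3.2 Wedge inequalities with a vector parameter

Let $\alpha_1,\dots,\alpha_k>0$ be linearly independent over $\mathbb Q$, with $\sum_i\alpha_i\le1$. Define

$$p_\alpha(r)=\min_{z\in\mathbb Z^k}\ \max\left\{\frac{\sum_i(\alpha_ir-z_i)}{b\sum_i\alpha_i},\ \frac{z_1-\alpha_1r}{1-b\alpha_1},\ \dots,\ \frac{z_k-\alpha_kr}{1-b\alpha_k}\right\},\tag{8}$$

and let $\pi_\alpha$ be obtained from $p_\alpha$ by (2). For $k=1$ we have $\eta=(1-\alpha)/(1-b\alpha)$ and

$$\pi_\alpha(r)=\min_{z\in\mathbb Z}\max\left\{\frac rb-\frac{z(1-b\alpha)}{\alpha fb},\ \frac{z-r}f\right\}.$$

This is the wedge function of [8] with parameter $\alpha\in(0,1]$. It is *quasiperiodic*: there is $\theta>0$ such that $\pi_\alpha(r+\theta)-\pi_\alpha(r)$ is constant.

**Proposition 4.** *The function $p_\alpha$ is a profile of the form (7), with $\psi_{p_\alpha}=\psi_{GMI}$. The lifting $\pi_\alpha$ is piecewise linear with exactly $k+1$ slopes. For $k\ge2$ it is not quasiperiodic.*

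*Proof.* Let $\beta=\gamma=b\alpha$ and

$$K=\operatorname{conv}\{0,ke_1,\dots,ke_k\}+\gamma-(1,\dots,1)=\Big\{h:\ h_i\ge\gamma_i-1\text{ for all }i,\ \sum_ih_i\le\sum_i\gamma_i\Big\}.$$

The interior of $K$ contains $0$ and no point of $\gamma+\mathbb Z^k$, and the vertices of $K$ lie in $\gamma+\mathbb Z^k$. Put

$$\Pi(h)=\min_{z\in\mathbb Z^k}\Psi_K(h-z),\tag{9}$$

so that $p_\alpha(r)=\Pi(r\alpha)$. The function $\Pi$ is Lipschitz, periodic and subadditive, with $\Pi(0)=0$ and $\Pi(\gamma)=1$. Its minimality is known [7, 10], and we check it directly. Taking each $z_i$ as large as possible shows that $\Pi(h)\le\lambda$ if and only if

$$F_h(\lambda):=\sum_i\lfloor h_i+\lambda(1-\gamma_i)\rfloor-\sum_i(h_i-\lambda\gamma_i)\ge0.$$

At $\lambda=\Pi(h)$, the left limit $F_h(\lambda^-)$ is at most $0$. The identity $\lfloor1-t\rfloor=1-\lceil t\rceil$ gives $F_{\gamma-h}(1-\lambda)=-F_h(\lambda^-)\ge0$. So $\Pi(h)+\Pi(\gamma-h)\le1$, and subadditivity gives equality. Thus $\Pi\in M(\mathbb T^k,\gamma)$, and $p_\alpha$ is the profile (7) with $u=0$.

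Since $\Psi_K(\gamma)=1$, symmetry gives $p_\alpha(tb)=t$ for $t\in[0,1]$. Let $\kappa=\max_i\alpha_i/(1-\gamma_i)$, and note that $\kappa f\le1$. For $0<t\le f$ we have $p_\alpha(-t)\le\Psi_K(-t\alpha)=\kappa t$. If $0\le\lambda<\kappa t$, then all the numbers $-t\alpha_i+\lambda(1-\gamma_i)$ are less than $1$, and one of them is negative. Hence

$$F_{-t\alpha}(\lambda)\le-1+(t+\lambda b)\sum_i\alpha_i<0.$$

So $p_\alpha(-t)=\kappa t$, and Proposition 1 gives $\psi_{p_\alpha}=\psi_{GMI}$.

On a bounded interval only finitely many $z$ matter in (8). So $p_\alpha$ is piecewise linear, with slopes among the $k+1$ distinct numbers $1/b$ and $-\alpha_i/(1-\gamma_i)$. Each slope occurs, because $\Pi=\Psi_K$ near $0$ and the line $\mathbb R\alpha$ meets every nonempty open subset of $\mathbb T^k$.

Finally, suppose that $\pi_\alpha$ is quasiperiodic. Then the bounded function $p_\alpha$ has a period $\theta>0$, so $\Pi(\theta\alpha)=0$ and $\theta\alpha\in\mathbb Z^k$. For $k\ge2$ this contradicts linear independence. □

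## 4 Strength of $(\psi_p,\pi_p)$

We now show that passing from $k$ rows to one neither destroys nor creates extremality. As in [8], this holds even if $x$ is known to be binary.

**Theorem 1.** *Let $k\ge1$, let $\Pi\in M(\mathbb T^k,\beta)$ be Lipschitz, let $\gamma$ be admissible, and let $p$ be the profile (7). Then $(\psi_p,\pi_p)$ is valid and minimal for both IP and B(f), and the following are equivalent:*

1. *$\Pi$ is extreme for the k-row problem;*
2. *$(\psi_p,\pi_p)$ is extreme for IP;*
3. *$(\psi_p,\pi_p)$ is extreme for B(f).*

Validity is part of Proposition 1. We treat minimality first.

### 4.1 Minimality

**Lemma 2.** *If $(\psi,\pi)$ is valid for B(f), then*

$$\pi(b)\ge1,\qquad\pi(-f)\ge1,\qquad\pi(r)+\pi(b-r)\ge1\ \text{ for all }r.\tag{10}$$

*If the last inequality is always tight, then $\pi$ is subadditive and $\pi(tr)\le t\psi(r)$ for all $r$ and all $t>0$.*

*Proof.* For (10), use the solutions with $s=0$ whose integer columns, listed with multiplicity, are $(b)$, $(-f)$ and $(r,b-r)$. In the tight case, the columns $(r,q,b-r-q)$ give $\pi(r)+\pi(q)\ge1-\pi(b-r-q)=\pi(r+q)$. The solution with $s_r=t$ and $y_{b-tr}=1$ gives $t\psi(r)\ge1-\pi(b-tr)=\pi(tr)$. □

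The function $\pi_p$ satisfies (10) with equality. So if $(\psi,\pi)\le(\psi_p,\pi_p)$ is valid for B(f), then $\pi=\pi_p$, and Lemma 2 gives $\psi\ge\pi_p'=\psi_p$. This proves minimality for B(f), and hence for IP.

### 4.2 Extremality

We use the usual perturbation criterion in the following form. A *perturbation* of $P\in M(G,\gamma)$ is a bounded function $\varphi:G\to\mathbb R$ such that $\varphi(\gamma)=0$ and $|\Delta\varphi|\le C\,\Delta P$ for some $C>0$.

**Lemma 3.** *A function $P\in M(G,\gamma)$ is extreme if and only if it has no nonzero perturbation. If $\varphi$ is a perturbation with constant $C$, then $P\pm\varphi/C\in M(G,\gamma)$ and*

$$|\varphi(g)-\varphi(h)|\le2C\max\{P(g-h),P(h-g)\}.\tag{11}$$

*In particular, perturbations of a Lipschitz function are Lipschitz.*

*Proof.* The functions $P_\pm=P\pm\varphi/C$ are subadditive and bounded. They are nonnegative because $P_\pm(g)\ge P_\pm(ng)/n$ for all $n\ge1$. Since $\Delta P$ vanishes at $(0,0)$ and at $(g,\gamma-g)$, so does $\Delta\varphi$. Hence $P_\pm\in M(G,\gamma)$. As $P_\pm\le2P$, applying (1) to $P_+$ and $P_-$ gives (11). Conversely, if $P$ is the midpoint of $P_1,P_2\in M(G,\gamma)$, then $P_1-P$ is a perturbation with $C=1$. □

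The equivalences in Theorem 1 follow from the next three claims.

**Claim 1.** *$\Pi$ is extreme if and only if $\Pi_\gamma$ is extreme.*

*Proof.* Let $\tilde\varphi=\varphi\circ S^{-1}$, and suppose that $\varphi$ is a perturbation of $\Pi$ or that $\tilde\varphi$ is a perturbation of $\Pi_\gamma$. By Lemmas 1 and 3, both functions are then bounded and Lipschitz, and $\tilde\varphi(\gamma)=\varphi(\beta)=0$. In the notation of (6),

$$|\Delta\tilde\varphi(g_1,g_2)-\Delta\varphi(h_1,h_2)|=|\varphi(h_1+h_2)-\varphi(h_1+h_2-\delta u)|\le C'\delta$$

for a constant $C'$. By (6), the quantities $\delta=\Delta\Pi_\gamma(g_1,g_2)$ and $\Delta\Pi(h_1,h_2)$ are within constant factors of each other. So both $\varphi$ and $\tilde\varphi$ are perturbations, and Lemma 3 applies. □

**Claim 2.** *$\Pi_\gamma$ is extreme if and only if $p$ is extreme in $M(\mathbb R,b)$.*

*Proof.* Let $\iota(r)$ be the class of $r\gamma/b$ in $\mathbb T^k$, and recall that $\iota(\mathbb R)$ is dense. A nonzero perturbation $\Phi$ of $\Pi_\gamma$ is continuous, so $\Phi\circ\iota$ is a nonzero perturbation of $p$.

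Conversely, let $\varphi$ be a nonzero perturbation of $p$. By (11),

$$|\varphi(r)-\varphi(q)|\le2C\max\{\Pi_\gamma(\iota(r)-\iota(q)),\ \Pi_\gamma(\iota(q)-\iota(r))\}.$$

The right-hand side is at most a constant times the distance between $\iota(r)$ and $\iota(q)$ in $\mathbb T^k$. Hence $\varphi=\Phi\circ\iota$ for a continuous function $\Phi$ on $\mathbb T^k$. We have $\Phi(\gamma)=\varphi(b)=0$, and the inequality $|\Delta\Phi|\le C\Delta\Pi_\gamma$ extends from $\iota(\mathbb R)^2$ by continuity. So $\Phi$ is a nonzero perturbation of $\Pi_\gamma$. □

**Claim 3.** *If $p$ is extreme, then $(\psi_p,\pi_p)$ is extreme for B(f), and hence for IP. Otherwise it is extreme for neither.*

*Proof.* Let $p$ be extreme, and let $(\psi_p,\pi_p)$ be the midpoint of pairs $(\psi_j,\pi_j)$, $j=1,2$, that are valid for B(f). Both $\pi_j$ must satisfy (10) with equality. So they are symmetric and vanish at $0$ and $1$. By Lemma 2 and (1), they are subadditive and Lipschitz. Proposition 1 gives profiles $p_j$ with $\pi_j=\pi_{p_j}$.

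The limits in (3) satisfy $c=(c_1+c_2)/2$, so

$$2(1-cb)\,p=(1-c_1b)\,p_1+(1-c_2b)\,p_2.$$

This writes $p$ as a convex combination of $p_1$ and $p_2$ with positive weights. Hence $p_j=p$ and $\pi_j=\pi_p$. Lemma 2 then gives $\psi_j\ge\psi_p$ for both $j$, so $\psi_j=\psi_p$.

If $p$ is not extreme, then by Lemma 3 it is the midpoint of two distinct profiles $p_1,p_2$. With $\eta_j=p_j(1)$,

$$2(1-\eta b)\,\pi_p=(1-\eta_1b)\,\pi_{p_1}+(1-\eta_2b)\,\pi_{p_2}.$$

The same relation holds for the functions $\psi$, since they are directional derivatives at $0$. So $(\psi_p,\pi_p)$ lies strictly between two distinct pairs that are valid for IP. □

This proves Theorem 1. We apply it to the family of Section 3.2.

**Corollary 1.** *Let $\alpha_1,\dots,\alpha_k>0$ be linearly independent over $\mathbb Q$, with sum at most $1$. Then $(\psi_{GMI},\pi_\alpha)$ is extreme for B(f).*

*Proof.* We must show that the function (9) is extreme. This is an instance of the $(k+1)$-slope theorem [6], and it also has a short proof. Let $\varphi$ be a perturbation with constant $C$, and let $w$ be a vertex of $K$. Since $w\in\gamma+\mathbb Z^k$, we have $\varphi(w)=0$ and $\Pi(tw)=t$ for $t\in[0,1]$. So $t\mapsto\varphi(tw)$ is continuous and additive on $[0,1]$, and therefore vanishes there.

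By (9), every $h$ is congruent modulo $\mathbb Z^k$ to a combination $\sum_wt_ww$ of the vertices with $t_w\ge0$ and $\sum_wt_w=\Pi(h)\le1$. Subadditivity gives $(\Pi\pm\varphi/C)(h)\le\sum_wt_w=\Pi(h)$. Thus $\varphi=0$. □

## 5 Recovering the rows

We now start from a profile $p$ and look for a group behind it. Let $A_\varepsilon=\{r:p(r)\le\varepsilon\}$, and measure the proportion of columns with coefficient at most $\varepsilon$ by

$$d(\varepsilon)=\liminf_{N\to\infty}\ \inf_{t\in\mathbb R}\frac{|A_\varepsilon\cap[t,t+N]|}N,$$

where $|\cdot|$ is Lebesgue measure. Call $p$ *recurrent* if $d(\varepsilon)>0$ for all $\varepsilon>0$. The profile of the lopsided cut is not recurrent. The profiles (7) are recurrent, and even satisfy $d(\varepsilon)=\Omega(\varepsilon^k)$, because $\Pi_\gamma$ is Lipschitz and a dense line is uniformly distributed in $\mathbb T^k$.

We use Pontryagin duality [14]. The continuous characters $\xi:G\to\mathbb R/\mathbb Z$ of a compact connected abelian group $G$ form a torsion-free group, whose rank is the *dimension* of $G$. The group $G$ is an inverse limit of tori, and it is a torus exactly when its character group is finitely generated.

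**Theorem 2.** *Let $p$ be a recurrent profile. There are a compact connected metrizable abelian group $G$, a continuous homomorphism $\iota:\mathbb R\to G$ with dense image, and a function $\Pi\in M(G,\iota(b))$ with the following properties.*

1. *We have $p=\Pi\circ\iota$, and $\Pi$ is continuous at almost every point of $G$ for the Haar measure.*
2. *If $\limsup_{\varepsilon\to0}d(\varepsilon)/\varepsilon^k>0$ for an integer $k\ge1$, then either $\dim G<k$ or $G\cong\mathbb T^k$.*

The construction of $G$ follows that of the hull of an almost periodic function, and functions represented as in part 1 are known as Hartman functions [13]. The difficulty is that our hypothesis is one-sided. For $a\in A_\varepsilon$ we have $p(t+a)\le p(t)+\varepsilon$, with no matching lower bound. Averaging and symmetry make up for this.

*Proof.* By recurrence, for each $\varepsilon>0$ there is $\ell_\varepsilon$ such that every interval of length $\ell_\varepsilon$ meets $A_\varepsilon$.

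**Claim 4.** *The averages $q_N(t)=\frac1N\int_0^Np(t+r)\,dr$ tend to $1/2$ uniformly in $t$.*

*Proof.* Given $t$ and $t'$, choose $a\in A_\varepsilon$ with $|t'+a-t|\le\ell_\varepsilon$. Since $0\le p\le1$,

$$q_N(t)\le q_N(t'+a)+\ell_\varepsilon/N\le q_N(t')+\varepsilon+\ell_\varepsilon/N.$$

By symmetry $q_N((b-N)/2)=1/2$, and the claim follows. □

For a bounded continuous function $F$ on $\mathbb R$, let $m_t[F(t)]$ be the limit of $\frac1{2N}\int_{-N}^NF$ along a fixed free ultrafilter on the positive integers. This mean is linear, positive and translation invariant. Put

$$D(r)=m_t\big[\,|p(t+r)-p(t)|\,\big].$$

Then $D(r-q)$ is a translation invariant pseudometric on $\mathbb R$. The difference $p(t+r)-p(t)$ has mean zero and is at most $p(r)$, so

$$D(r)=2\,m_t\big[(p(t+r)-p(t))^+\big]\le2p(r).\tag{12}$$

Thus $D$ is continuous, and every real number is within $D$-distance $2\varepsilon$ of the compact interval $[0,\ell_\varepsilon]$. So the pseudometric is totally bounded.

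Let $G$ be the associated complete metric group and $\iota:\mathbb R\to G$ the natural map. Then $G$ is compact, and it is connected because $\iota$ is continuous with dense image. Let $\gamma=\iota(b)$, and let $\mu$ be the Haar probability measure. As $N\to\infty$, the images under $\iota$ of the uniform distributions on $[0,N]$ converge weakly to $\mu$. Indeed, every limit point is invariant under the dense subgroup $\iota(\mathbb R)$.

Next we enclose $p$ between two functions on $G$. Let

$$E(r,\lambda)=m_t\big[(p(t+r)-p(t)-\lambda)^+\big].$$

Since $|E(r,\lambda)-E(q,\nu)|\le D(r-q)+|\lambda-\nu|$, the function $E$ extends continuously to $G\times\mathbb R$. It is nonnegative and nonincreasing in $\lambda$. It satisfies

$$E(g,1)=0,\qquad E(g,\lambda)\ge-\lambda,\qquad E(g+h,\lambda+\nu)\le E(g,\lambda)+E(h,\nu),$$

first on $\iota(\mathbb R)$ and then everywhere by continuity. Define

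$$L(g)=\min\{\lambda:E(g,\lambda)=0\}\in[0,1],\qquad U(g)=1-L(\gamma-g).$$

Then $L$ is subadditive and lower semicontinuous, and $U$ is upper semicontinuous. The subadditivity of $p$ gives $L\circ\iota\le p$, and its symmetry then gives

$$L\circ\iota\le p\le U\circ\iota.\tag{13}$$

The set $\{L\le U\}$ is closed and dense, so it is all of $G$.

**Claim 5.** *$L=U$ almost everywhere.*

*Proof.* Fix $\varepsilon>0$. The function $(2\varepsilon-p)^+$ has mean at least $\varepsilon d(\varepsilon)>0$. Let $\chi$ be its multiple with mean $1$, and put $H(r)=m_t[\chi(t)p(t+r)]$. Since $|H(r)-H(q)|\le\|\chi\|_\infty D(r-q)$, the function $H$ extends continuously to $G$. As $p\le2\varepsilon$ wherever $\chi>0$, we have

$$H(g)\le2\varepsilon+\lambda+\|\chi\|_\infty E(g,\lambda)$$

for all $\lambda$ and all $g\in\iota(\mathbb R)$, and hence for all $g\in G$. Taking $\lambda=L(g)$ gives $H\le L+2\varepsilon$.

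Because $p$ is Lipschitz, the Riemann sums for $q_N(t)$ converge uniformly in $t$. We may therefore exchange the integral and the mean, and Claim 4 gives

$$\int H\,d\mu=\lim_{N\to\infty}\frac1N\int_0^NH(r)\,dr=\lim_{N\to\infty}m_t[\chi(t)q_N(t)]=\frac12.$$

Letting $\varepsilon\to0$ yields $\int L\,d\mu\ge1/2$. Hence $\int U\,d\mu=1-\int L\,d\mu\le\int L\,d\mu$. Since $L\le U$, the claim follows. □

**Claim 6.** *If $\iota(\theta)=0$, then $p(r+\theta)=p(r)$ for all $r$. In particular $\gamma\ne0$.*

*Proof.* We may assume $\theta>0$. Then $\mu$ is the image of the uniform distribution on $[0,\theta]$. By Claim 5 and (13), the continuous function $p$ agrees almost everywhere on $\mathbb R$ with the $\theta$-periodic function $L\circ\iota$. So $p$ is $\theta$-periodic. The last assertion holds because $p(b)\ne p(0)$. □

By Claim 6 we can define $W:G\to\mathbb R_+$ by $W\circ\iota=p$, and by $W=U$ outside $\iota(\mathbb R)$. Then $L\le W\le U$. To see that $W$ is valid, let $g_1+\dots+g_n=\gamma$. If $g_j=\iota(r_j)$ for all $j$, then $\sum_jW(g_j)\ge p(\sum_jr_j)=p(b)=1$. If instead $g_1\notin\iota(\mathbb R)$, say, then

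$$\sum_jW(g_j)\ge U(g_1)+L(\gamma-g_1)=1.$$

Choose $\Pi\in M(G,\gamma)$ with $\Pi\le W$. The functions $\Pi\circ\iota\le p$ are both symmetric, so they are equal. From $\Pi\le U$ and symmetry we also get $\Pi\ge L$. Hence $\Pi$ is continuous wherever $L=U$, which proves part 1.

For part 2, let $B_\varepsilon$ be the closed ball of radius $2\varepsilon$ around $0$ in $G$. It contains $\iota(A_\varepsilon)$ by (12), so weak convergence gives $\mu(B_\varepsilon)\ge d(\varepsilon)$.

Let $\xi$ be a character, and write $\|\cdot\|$ for the distance to $0$ in $\mathbb R/\mathbb Z$. Choose $\rho>0$ such that $\|\xi\|<1/4$ on $B_\rho$. If $g\in B_{\rho/N}$, then $\|j\xi(g)\|<1/4$ for $j=1,\dots,N$, which forces $\|\xi(g)\|<1/(4N)$. Thus $\|\xi\|=O(\varepsilon)$ on $B_\varepsilon$.

Now take $n$ linearly independent characters. They define a surjective homomorphism $G\to\mathbb T^n$, which carries $\mu$ to the Haar measure. It maps $B_\varepsilon$ into a set of measure at most $C\varepsilon^n$, for a constant $C$. Suppose that its kernel contains $J$ distinct points. For small $\varepsilon$, the translates of $B_\varepsilon$ by these points are disjoint and have the same image. Therefore

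$$d(\varepsilon)\le\mu(B_\varepsilon)\le C\varepsilon^n/J.$$

With $J=1$, the hypothesis of part 2 gives $n\le k$. If $n=k$, it also bounds $J$, so the kernel is finite. The $k$ characters then generate a subgroup of finite index in the character group. That group is therefore finitely generated, and $G\cong\mathbb T^k$. This proves Theorem 2. □

We remark that $G$ is the smallest possible group. Suppose that $(G_1,\iota_1,\Pi_1)$ is another triple as in part 1, with Haar measure $\mu_1$. By uniform distribution,

$$D(r)=\int|\Pi_1(g+\iota_1(r))-\Pi_1(g)|\,d\mu_1(g),$$

which tends to $0$ with $\iota_1(r)$. So $\iota_1(r)\mapsto\iota(r)$ extends to a continuous surjective homomorphism $G_1\to G$. Its kernel consists of the translations that preserve $\Pi_1$ almost everywhere. For the continuous function (9), which vanishes only at $0\in\mathbb T^k$, the kernel is trivial. Hence $G\cong\mathbb T^k$ for $p_\alpha$, and this profile cannot be obtained as in part 1 from fewer than $k$ rows.

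The case $k=1$ of Theorem 2 characterizes the family of [8].

**Corollary 2.** *The profile of every minimal lifting satisfies $\limsup_{\varepsilon\to0}d(\varepsilon)/\varepsilon\le1$. Equality holds if and only if the lifting is a wedge function with scalar parameter $\alpha\in(0,1]$.*

*Proof.* Let $p$ be the profile given by Proposition 2, and assume that the limit superior is positive. Since $d$ is nondecreasing, $p$ is recurrent. The group $G$ is connected and nontrivial, so Theorem 2 shows that it is a circle. Hence $p$ is periodic.

The zeros of $p$, taken modulo a period, form a closed subsemigroup of a circle, and therefore a subgroup. So the zero set is $\theta\mathbb Z$ for some $\theta>0$, and $\theta$ is a period by (1). By Proposition 1, $p(t)=t/b$ on $[0,b]$ and $p(-t)=\kappa t$ on $[0,f]$ for some $\kappa$. It follows that $\theta>b$ and $0<\kappa\le1/f$. For small $\varepsilon$ we have $A_\varepsilon=\theta\mathbb Z+[-\varepsilon/\kappa,\varepsilon b]$, so

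$$d(\varepsilon)/\varepsilon=(b+1/\kappa)/\theta.$$

Subadditivity gives $p(-t)\le\kappa t$ for all $t\ge0$. In particular $1=p(b-\theta)\le\kappa(\theta-b)$, so the ratio is at most $1$.

If equality holds, subadditivity forces $p(-t)=\kappa t$ on all of $[0,\theta-b]$. Moreover $\theta=b+1/\kappa\ge1$. Thus $p$ rises linearly from $0$ to $1$ on $[0,b]$ and falls linearly to $0$ on $[b,\theta]$, which means that $p=p_\alpha$ with $\alpha=1/\theta$. Conversely, $p_\alpha$ has $\theta=1/\alpha$ and $\kappa=\alpha/(1-b\alpha)$, so its ratio is $1$. □

## References

[1] Julián Aráoz, Lisa Evans, Ralph E. Gomory and Ellis L. Johnson, Cyclic Group and Knapsack Facets, *Mathematical Programming 96* (2003) 377-408.

[2] Gennadiy Averkov and Amitabh Basu, Lifting Properties of Maximal Lattice-Free Polyhedra, *Mathematical Programming 154* (2015) 81-111.

[3] Egon Balas and Andrea Qualizza, Monoidal Cut Strengthening Revisited, *Discrete Optimization 9* (2012) 40-49.

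[4] Amitabh Basu, Michele Conforti and Marco Di Summa, A Geometric Approach to Cut-Generating Functions, *Mathematical Programming 151* (2015) 153-189.

[5] Amitabh Basu, Robert Hildebrand and Matthias Köppe, Light on the Infinite Group Relaxation I: Foundations and Taxonomy, *4OR 14* (2016) 1-40.

[6] Amitabh Basu, Robert Hildebrand, Matthias Köppe and Marco Molinaro, A (k+1)-Slope Theorem for the k-Dimensional Infinite Group Relaxation, *SIAM Journal on Optimization 23* (2013) 1021-1040.

[7] Michele Conforti, Gérard Cornuéjols and Giacomo Zambelli, A Geometric Perspective on Lifting, *Operations Research 59* (2011) 569-577.

[8] Gérard Cornuéjols, Tamás Kis and Marco Molinaro, Lifting Gomory Cuts With Bounded Variables, *Operations Research Letters 41* (2013) 142-146.

[9] Santanu S. Dey and Jean-Philippe P. Richard, Relations Between Facets of Low- and High-Dimensional Group Problems, *Mathematical Programming 123* (2010) 285-313.

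[10] Santanu S. Dey and Laurence A. Wolsey, Two Row Mixed-Integer Cuts via Lifting, *Mathematical Programming 124* (2010) 143-174.

[11] Ralph E. Gomory and Ellis L. Johnson, Some Continuous Functions Related to Corner Polyhedra I, *Mathematical Programming 3* (1972) 23-85.

[12] Matthias Köppe and Jiawei Wang, Structure and Interpretation of Dual-Feasible Functions, arXiv:1706.04282 (2017).

[13] Gabriel Maresch and Reinhard Winkler, Compactifications, Hartman Functions and (Weak) Almost Periodicity, *Dissertationes Mathematicae 461* (2009).

[14] Walter Rudin, *Fourier Analysis on Groups*, Interscience (1962).

[15] Sercan Yıldız and Gérard Cornuéjols, Cut-Generating Functions for Integer Variables, *Mathematics of Operations Research 41* (2016) 1381-1403.
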